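# On the Price of Control Sharing for Uniformly Time-Varying Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A uniformly time-varying Control Barrier Function (CBF) has the form $b(x)+\lambda(t)$, so that $b$ can be reused when the timing of a constraint changes. We determine the worst-case cost of this reuse for the single integrator in $\mathbb R^n$, with a Euclidean input bound and a constraint that switches among $m$ nested compact convex sets. We allow any finite library of CBFs that share a control input. The library must certify every initial state and schedule that are feasible at unit speed with a relative timing margin $\varepsilon\in[0,1/2]$. The required input bound is of order $\sqrt{\min\{n,\ln m,\ln(1/\varepsilon)\}}$. If $n$ and $m$ are unrestricted, it equals $\sqrt{\frac12\ln(1/\varepsilon)}+o(1)$ as $\varepsilon\to0$. The lower bounds hold for every choice of the barrier functions and their class $\mathcal K_e$ functions, and the upper bounds come from explicit libraries.

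***Index Terms*—** Control Barrier Functions, Control Sharing, Time-Varying Constraints, Input Constraints, Fundamental Limitations

## I. Introduction

Control Barrier Functions (CBFs) certify that a state constraint can be respected [1]. When the constraint varies in time, one would like to compute the certificate once and adapt it cheaply afterwards. Wiltz and Dimarogonas [2] do so for constraints $h(x)+\gamma(t)\ge0$ by means of *uniformly time-varying CBFs*

$$b(x)+\lambda(t).$$

The function $b$ is fixed, and the shift $\lambda$ is free up to a bound on its rate of decrease. A similar construction is used for prescribed-time control in [3]. It is noted in [2] that this design may be conservative, and its extension to several control-sharing CBFs is proposed as future work.

Control sharing means that one input satisfies all CBF inequalities at once [4], [5]. There are methods for verifying this property for given CBFs [6], [7]. Closest to our work, Breeden and Panagou [8] consider CBFs whose input gradients have pairwise nonnegative inner products. They obtain joint feasibility by enlarging a Euclidean input bound by the square root of the input dimension. To our knowledge, it has not been determined how much of such a loss can be avoided by designing better barrier functions.

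We answer this question for the single integrator with a convex constraint. We call the factor by which the input bound must grow the *price of control sharing*. It depends on the dimension $n$, the number $m$ of values of $\gamma$, and a relative timing margin $\varepsilon$. The contributions are the following.

1. For Euclidean input bounds, we construct constraints for which every control-sharing library pays at least a constant times $\sqrt{\min\{n,\ln m,\ln(1/\varepsilon)\}}$.
2. We give explicit libraries that attain this order for every constraint considered. Two of them have guarantees independent of the dimension. For unrestricted $n$ and $m$, the bounds agree in their leading constant as $\varepsilon\to0$.
3. For an arbitrary input norm, $\varepsilon=0$ and unrestricted $m$, we show that the price lies between a constant times $\sqrt n$ and $n$. Both orders occur.

Nested convex sets also appear in convex body chasing [9]–[11], whose optimal competitive ratios in $\ell_p$ were recently found in [12]. There the loss arises because future sets are unknown. Here all sets are known, and the loss arises because a single trajectory has to be nearly time-optimal for every set, from each of its points. The answers also differ: in $\ell_1$, the chasing ratio is of order $\sqrt n$ [12], while our price is of order $n$.

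*Notation:* An extended class $\mathcal K_e$ function is a continuous, strictly increasing $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$. We write $s_+=\max\{s,0\}$ and $db(x;u)=\lim_{s\downarrow0}(b(x+su)-b(x))/s$. The norm $\|\cdot\|$ is Euclidean unless stated otherwise, $\mathbb B$ is the Euclidean unit ball, $e_k$ is a coordinate vector, and $\ln(1/0)=\infty$.

## II. Preliminary Results

Consider the system

$$\dot x=u,\qquad x\in\mathbb R^n,\qquad u\in\mathcal U=\{u \mid \|u\|\le\bar u\}.\tag{1}$$

Inputs are measurable, so the trajectories are the $\bar u$-Lipschitz curves. The state constraint is

$$x(t)\in\mathcal H(t)=\{x\mid h(x)+\gamma(t)\ge0\}.\tag{2}$$

**Assumption 1.** The function $h$ is concave and Lipschitz. Levels $\gamma_1>\dots>\gamma_m$, $m\ge2$, are given, and the sets $\mathcal H_j=\{x\mid h(x)+\gamma_j\ge0\}$ are nonempty and compact.

A *schedule* is a right-continuous $\gamma:[0,\infty)\to\{\gamma_1,\dots,\gamma_m\}$ with finitely many switches on bounded intervals. We write $D=\operatorname{diam}\mathcal H_1$ and $r_j(x)=\operatorname{dist}(x,\mathcal H_j)$. Note that $\mathcal H_1\supseteq\dots\supseteq\mathcal H_m$ and $r_1\le\dots\le r_m$.

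**Definition 1** (Shiftable CBF, after [2])**.** Let $0<\Lambda<\infty$ and let $\alpha$ be of class $\mathcal K_e$. A locally Lipschitz, directionally differentiable $b$ is a *$\Lambda$-shiftable CBF* if $\sup_{u\in\mathcal U}db(x;u)\ge-\alpha(b(x))$ wherever $b(x)\ge-\Lambda$. A shift $\lambda:[0,\infty)\to[0,\Lambda]$ is *admissible* if it is right-continuous and piecewise $C^1$, jumps only upwards, and satisfies

$$d\lambda(t;1)\ge\alpha(-\lambda(t)).\tag{3}$$

The main theorem of [2] also imposes a convexity or concavity condition on the rate bound. Omitting it admits more shifts and strengthens our lower bounds. Our constructions satisfy it.

**Definition 2** (Control-Sharing Library)**.** A *library* is a finite family of $\Lambda_i$-shiftable CBFs $b_i$ with associated functions $\alpha_i$. It is *control-sharing* if every $x\in\mathcal D=\bigcap_i\{b_i\ge-\Lambda_i\}$ admits one $u\in\mathcal U$ with

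$$db_i(x;u)\ge-\alpha_i(b_i(x))\quad\text{for all }i.\tag{4}$$

For shifts $\lambda=(\lambda_i)$, the safe set is

$$\mathcal C_\lambda(t)=\{x\mid b_i(x)+\lambda_i(t)\ge0\text{ for all }i\}.$$

We use the following form of Nagumo's theorem.

**Theorem 1** (Viability Theorem [13, Ch. 3])**.** Let $\mathcal E\subseteq\mathbb R^k$ be closed. Let $F$ be a bounded, upper semicontinuous set-valued map on $\mathcal E$ with nonempty compact convex values. Suppose that every $z\in\mathcal E$ admits $v\in F(z)$ with $\liminf_{s\downarrow0}\operatorname{dist}(z+sv,\mathcal E)/s=0$. Then from each point of $\mathcal E$ there is a solution of $\dot z\in F(z)$ that remains in $\mathcal E$ for all $t\ge0$.

Let $\phi_i^t$ be the flow of $\dot a=\alpha_i(-a)$. Since the right-hand side is continuous and decreasing, this flow is well defined for $t\ge0$, preserves order, and maps $[0,\Lambda_i]$ into itself. With $a_i(y)=(-b_i(y))_+$, define the *tube* of $y\in\mathcal D$ as

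$$\mathcal T_y(t)=\{z\mid a_i(z)\le\phi_i^t(a_i(y))\text{ for all }i\}.$$

The properties of the flow give

$$z\in\mathcal T_y(s)\ \Longrightarrow\ \mathcal T_z(t)\subseteq\mathcal T_y(s+t).\tag{5}$$

**Corollary 2** (Forward Invariance)**.** Consider a control-sharing library and $y\in\mathcal D$. Some trajectory of (1) starting at $y$ satisfies $x(t)\in\mathcal T_y(t)$ for all $t\ge0$. Moreover, $\mathcal T_y(t)\subseteq\mathcal C_\lambda(t)$ for all admissible shifts with $y\in\mathcal C_\lambda(0)$.

*Proof.* Let

$$\mathcal E=\{(x,a)\mid 0\le a_i\le\Lambda_i,\ b_i(x)+a_i\ge0\text{ for all }i\},\qquad F(x,a)=\mathcal U\times\{(\alpha_i(-a_i))_i\}.$$

Given $(x,a)\in\mathcal E$, take $u$ from (4) and put

$$a_i^s=\max\{a_i+s\alpha_i(-a_i),\,-b_i(x+su)\}.$$

Then $a_i^s=a_i+s\alpha_i(-a_i)+o(s)$. This follows from continuity if $b_i(x)+a_i>0$, and from (4) otherwise. For small $s$ we also have $a_i^s\in[0,\Lambda_i]$, so $(x+su,a^s)\in\mathcal E$. Theorem 1, started at $(y,a(y))$, yields the trajectory.

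For the second claim, consider $\phi_i^t(a_i(y))-\lambda_i(t)$. It is nonpositive at $t=0$ and jumps only downwards. By (3), its right derivative is negative wherever it is positive. Hence it remains nonpositive. ∎

## III. The Price of Control Sharing

### A. Complete Libraries

We compare a fixed library with trajectories that are planned separately for each schedule and each initial state.

**Definition 3** (Completeness and Price)**.** Let $\varepsilon\in[0,1/2]$ and $\tau=\varepsilon D$.

- A state $y$ is *feasible* for a schedule if some $1$-Lipschitz curve starting at $y$ satisfies $x(t)\in\mathcal H(t')$ whenever $0\le t\le t'\le t+\tau$.
- A library is *complete* if, for every schedule and every feasible $y$, there are admissible shifts with $y\in\mathcal C_\lambda(0)$ and $\mathcal C_\lambda(t)\subseteq\mathcal H(t)$ for all $t\ge0$.
- The *price* of a constraint is the infimum of all $\bar u$ for which a complete control-sharing library exists. Its supremum over all constraints satisfying Assumption 1 is denoted by $P(n,m,\varepsilon)$.

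For $\varepsilon=0$, feasibility means that (2) can be met at unit speed. For $\varepsilon>0$, every deadline must be attainable with time $\tau$ to spare. The shifts may depend on the initial state and on the whole schedule. Only the library is fixed in advance.

It is essential to allow more than one CBF.

**Example 1.** Let $n=1$, $\varepsilon=0$, $L>0$ and $h(x)=\min\{x,-x/L\}$, with levels $2,1,0$. Then $\mathcal H_1=[-2,2L]$, $\mathcal H_2=[-1,L]$ and $\mathcal H_3=\{0\}$. Suppose that a single $b$ forms a complete control-sharing library. The state $L$ is feasible for $\gamma\equiv1$ and $-2\notin\mathcal H_2$, so $b(L)>b(-2)$. The state $-2$ is feasible for the schedule that switches from $2$ to $0$ at time $2$. The corresponding initial safe set must also contain $L$. Corollary 2 gives $\bar u\ge L/2$, which is unbounded in $L$.

### B. Bounds on the Price

**Theorem 3** (Price of Control Sharing)**.** Consider system (1) with the Euclidean norm and constraints satisfying Assumption 1. For $n\ge1$, $m\ge2$ and $\varepsilon\in[0,1/2]$,

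$$\tfrac1{50}\sqrt\kappa\le P(n,m,\varepsilon)\le3\sqrt\kappa,\qquad\kappa=\min\{n,\ln m,\ln(1/\varepsilon)\}.\tag{6}$$

Moreover:

(a) As $n\to\infty$, $\quad\big(\tfrac13-o(1)\big)\sqrt n\le\sup_mP(n,m,0)\le\sqrt n$.

(b) As $m\to\infty$, $\quad\sqrt{\tfrac14\ln m}-o(1)\le\sup_nP(n,m,0)\le\sqrt{\tfrac12\ln m}+o(1)$.

(c) As $\varepsilon\downarrow0$, $\quad\sup_{n,m}P(n,m,\varepsilon)=\sqrt{\tfrac12\ln(1/\varepsilon)}+o(1)$.

*Remark 1.* Sets at comparable distances from the state lie in correlated directions, so one input can approach them together. Sets at very different distances may lie in almost orthogonal directions. The squared price therefore counts the distance scales that must be served simultaneously. The difficulty in the lower bounds is to ensure that no trajectory can evade these scales.

### C. Construction of Complete Libraries

Fix $x$ and let $\mathcal J=\{j\mid r_j(x)>0\}$. For $j\in\mathcal J$, let $p_j$ be the projection of $x$ onto $\mathcal H_j$, and put $\nu_j=(p_j-x)/r_j$. Then $dr_j(x;u)=-\langle\nu_j,u\rangle$. If $u$ is a nonnegative combination of the $\nu_j$ and $i\notin\mathcal J$, then $x+su\in\mathcal H_i$ for small $s>0$, because all $p_j$ lie in $\mathcal H_i$.

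**Lemma 4.** Let $\psi:[0,\infty)\to[0,\infty)$ be Lipschitz with $\psi(0)=0$. Some nonnegative combination $u$ of the $\nu_j$ satisfies

$$\langle\nu_j,u\rangle\ge\frac{\psi(r_j)}{r_j}\quad(j\in\mathcal J),\qquad\|u\|^2\le\int_0^\infty\frac{\psi'(r)^2}{2r}\,dr.\tag{7}$$

If $\psi(r)=r$, then also $\|u\|^2\le n$.

*Proof.* If $\mathcal J$ is empty, take $u=0$. For $i\le j$ in $\mathcal J$ we have $p_j\in\mathcal H_i$, so $\langle p_j-p_i,\nu_i\rangle\ge0$. This is equivalent to

$$\langle\nu_i,\nu_j\rangle\ge r_i/r_j.\tag{8}$$

In particular, $\|\sum_j\mu_j\nu_j\|^2\ge\sum_j\mu_j^2$ for $\mu\ge0$. Hence

$$\tfrac12\Big\|\sum_j\mu_j\nu_j\Big\|^2-\sum_j\mu_j\frac{\psi(r_j)}{r_j}$$

has a minimizer over $\mu\ge0$. Put $u=\sum_j\mu_j\nu_j$. The optimality conditions give the first part of (7), together with $\|u\|^2=\sum_j\mu_j\psi(r_j)/r_j$.

Define $S(r)=\sum_{j:\,r_j\ge r}\mu_j/r_j$. The last identity reads $\|u\|^2=\int_0^\infty\psi'S\,dr$. By (8),

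$$\|u\|^2\ge\sum_{i,j}\mu_i\mu_j\frac{\min\{r_i,r_j\}^2}{r_ir_j}=\int_0^\infty2rS(r)^2\,dr.$$

The Cauchy–Schwarz inequality now gives the second part of (7).

If $\psi(r)=r$, then $\langle\nu_j,u\rangle=1$ whenever $\mu_j>0$. By Carathéodory's theorem for cones, $u=\sum_j\mu_j'\nu_j$ with $\mu'\ge0$ supported on at most $n$ of these indices. Thus $\|u\|^2=\sum_j\mu_j'$ and $\|u\|^2\ge\sum_j\mu_j'^2\ge\|u\|^4/n$. ∎

**Proposition 5.** Let Assumption 1 hold, and set

$$b_j=-W_j^2,\qquad\alpha_j(s)=2\operatorname{sgn}(s)\sqrt{|s|},\qquad\Lambda_j=(D+\tau)^2$$

for $j=1,\dots,m$. This library is complete and control-sharing in each of the following cases.

(i) $W_j=r_j$ and $\bar u=\sqrt n$.

(ii) For any $\delta\in(0,1]$,

$$W_j=\frac{r_j+\sum_{i<j}\min\{r_i,\delta r_j\}}{1+m\delta},\qquad\bar u=(1+m\delta)\sqrt{1+\tfrac12\ln\tfrac1\delta}.$$

(iii) For $\varepsilon>0$,

$$W_j=\begin{cases}2\sqrt{\tau r_j}&\text{if }r_j\le\tau,\\ r_j+\tau&\text{if }r_j\ge\tau,\end{cases}\qquad\bar u=\sqrt{\tfrac98+\tfrac12\ln\tfrac1\varepsilon}.$$

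*Proof.* In each case, $b_j$ is locally Lipschitz and directionally differentiable, $W_j$ vanishes exactly on $\mathcal H_j$, and $W_j\le r_j+\tau$.

*Control sharing.* We take $u$ from Lemma 4, up to a positive factor. For $j\notin\mathcal J$, both sides of (4) then vanish. For $j\in\mathcal J$, inequality (4) is equivalent to $dW_j(x;u)\le-1$. We verify this whenever $W_j(x)\le D+\tau$, which also proves that each $b_j$ is shiftable.

In case (i), take $\psi(r)=r$.

In case (ii), let $\rho=r_{i_0}(x)$ be the smallest positive distance. Take $\psi(r)=\min\{r^2/\rho,\,r,\,\rho/\delta\}$, for which the integral in (7) is $1+\frac12\ln(1/\delta)$. Every term in the numerator of $W_j$ has a nonpositive derivative along $u$. If $\delta r_j\le\rho$, the term $r_j$ has derivative at most $-1$. Otherwise $i_0<j$, and the term $\min\{r_{i_0},\delta r_j\}$ equals $r_{i_0}$ near $x$, so it has derivative at most $-1$. Hence the input $(1+m\delta)u$ has the required property.

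In case (iii), take $\psi(r)=\min\{r^{3/2}/\sqrt\tau,\,r,\,D\}$, for which the integral is $\frac98+\frac12\ln(D/\tau)$. The condition $W_j\le D+\tau$ means $r_j\le D$. In this range, the derivative of $W_j$ with respect to $r_j$ is $r_j/\psi(r_j)$, so $dW_j(x;u)\le-1$.

*Completeness.* Given a schedule, define

$$\theta_j(t)=\inf\{s\ge0\mid\gamma(t+s)\le\gamma_j\},\qquad\lambda_j(t)=\min\{\theta_j(t),D+\tau\}^2.\tag{9}$$

The function $\sqrt{\lambda_j}$ is right-continuous and piecewise affine, with slopes $0$ and $-1$ and only upward jumps. Thus $\lambda_j$ is admissible. If $\gamma(t)=\gamma_j$, then $\lambda_j(t)=0$, and so $\mathcal C_\lambda(t)\subseteq\mathcal H(t)$.

A feasible $y$ lies in $\mathcal H_1$ and satisfies $r_j(y)\le(\theta_j(0)-\tau)_+$. Therefore either $W_j(y)=0$ or $W_j(y)\le r_j(y)+\tau\le\sqrt{\lambda_j(0)}$. It follows that $y\in\mathcal C_\lambda(0)$. ∎

*Remark 2.* Case (i) applies to distance functions the geometric fact behind the square-root factor in [8]. The other cases use the quantitative inequality (8). In the variable $\ln r$, that inequality involves the kernel $e^{-|s-t|}$, and $1+\frac12\ln(1/\delta)$ is the known magnitude of an interval of length $\ln(1/\delta)$ [14].

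### D. Proof of Theorem 3

The lower bounds rest on three lemmas. The first eliminates the barrier functions, and the other two provide the examples.

A *chain* is a finite decreasing sequence $\mathcal S_1\supseteq\mathcal S_2\supseteq\cdots$ of nonempty compact convex sets. A curve $x:[0,\infty)\to\mathcal S_1$ is *$\tau$-punctual* if, for all $j$ and all $s\ge0$,

$$t\ge s+\operatorname{dist}(x(s),\mathcal S_j)+\tau\ \Longrightarrow\ x(t)\in\mathcal S_j.\tag{10}$$

**Lemma 6.** Consider a chain of at most $m$ sets in $\mathbb R^n$, and let $\tau=\varepsilon\operatorname{diam}\mathcal S_1$. From every point of $\mathcal S_1$ there starts a $\tau$-punctual curve with Lipschitz constant at most $P(n,m,\varepsilon)$.

*Proof.* We first note that punctuality passes to limits. Suppose that curves converge locally uniformly, their chains converge in the Hausdorff metric, and their margins converge. Suppose also that, for each $s$ in a dense set, (10) holds for all but finitely many of the curves. For such $s$, a strict inequality in (10) for the limit also holds far along the sequence, which gives the conclusion for the limit. Continuity of the limit curve extends this to all pairs $(s,t)$ in (10).

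*Step 1: level sets.* Let a constraint satisfy Assumption 1 and admit a complete control-sharing library with input bound $\bar u$. Any $y\in\mathcal H_1$ is feasible for the schedule that switches from $\gamma_1$ to $\gamma_j$ at time $r_j(y)+\tau$: it suffices to move straight to a nearest point of $\mathcal H_j$. Completeness and Corollary 2 imply that $y\in\mathcal D$ and

$$\mathcal T_y(t)\subseteq\mathcal H_1\ \text{ for }t\ge0,\qquad\mathcal T_y(t)\subseteq\mathcal H_j\ \text{ for }t\ge r_j(y)+\tau.\tag{11}$$

Construct a curve $x^k$ by following the trajectory of Corollary 2 and restarting it at every multiple of $2^{-k}$. By (5), $x^k(t)\in\mathcal T_{x^k(s)}(t-s)$ for each such multiple $s$ and all $t\ge s$. By (11), $x^k$ stays in $\mathcal H_1$ and satisfies (10) at these $s$. The Arzelà–Ascoli theorem yields a punctual $\bar u$-Lipschitz limit.

*Step 2: general chains.* Repeat the last set until there are $m$ sets. For $\eta>0$, put $\mathcal S_j^\eta=\mathcal S_j+(m-j+1)\eta\mathbb B$ and

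$$\sigma_j(x)=\max_{\|v\|_2=1}\Big(\langle v,x\rangle-\max_{z\in\mathcal S_j^\eta}\langle v,z\rangle\Big).$$

This function is convex and Lipschitz. It is nonpositive exactly on $\mathcal S_j^\eta$, and it is at most $-\eta$ on $\mathcal S_{j+1}^\eta$.

Let $f_j=\gamma_j(1+\sigma_j/\eta)$, with $\gamma_m=1$. For $j=m-1,\dots,1$, choose $\gamma_j>\gamma_{j+1}$ so large that $f_i\le\gamma_j$ on $\mathcal S_j^\eta$ for all $i>j$. For $i<j$ we have $f_i\le0$ on $\mathcal S_j^\eta$. Hence $h=-\max_if_i$ satisfies Assumption 1 with $\mathcal H_j=\mathcal S_j^\eta$. Apply Step 1 with $\bar u=P(n,m,\varepsilon)+\eta$, and pass to a convergent subsequence as $\eta\downarrow0$. ∎

The first example consists of faces of a cube. Such faces are also used in [9], where the adversary conceals which face comes next. Here their order is fixed and known.

**Lemma 7.** Consider the chain

$$\mathcal S_{k+1}=\{x\in[0,N^{-1/2}]^N\mid x_1=\dots=x_k=0\},\qquad k=0,\dots,N,$$

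whose first set has diameter $1$. If a $\tau$-punctual $\bar u$-Lipschitz curve starts at $N^{-1/2}(1,\dots,1)$, then

$$2\bar u^2+\ln\bar u\ge\ln\frac1{N^{-1/2}+2\tau}-3.\tag{12}$$

*Proof.* Let $t_k$ be the earliest time from which $x_1,\dots,x_k$ remain zero. Then $0=t_0\le\dots\le t_N=:T$ and $T\ge1/\bar u$. By (10),

$$t_k\le s+\Big(\sum_{i\le k}x_i(s)^2\Big)^{1/2}+\tau\qquad\text{for all }s\ge0.\tag{13}$$

Taking $s=t_{k-1}$ gives $t_k-t_{k-1}\le N^{-1/2}+\tau$.

Put $\sigma=N^{-1/2}+2\tau$ and

$$G(s,\ell)=\sum_{i:\,t_i\le s+\ell}x_i(s)^2.$$

Suppose that $\sigma\le\ell\le T-s$. The largest $k$ with $t_k\le s+\ell$ satisfies $t_k\ge s+\ell-N^{-1/2}-\tau$. Hence (13) gives $G(s,\ell)\ge(\ell-\sigma)^2$.

Coordinates with $t_i\le s$ vanish at time $s$. Using $(\ell-\sigma)^2/\ell^3\ge1/\ell-2\sigma/\ell^2$, we obtain for $s<T$

$$\sum_{i:\,t_i>s}\frac{x_i(s)^2}{(t_i-s)^2}=\int_0^\infty\frac{2G(s,\ell)}{\ell^3}\,d\ell\ge2\ln\frac{T-s}\sigma-4.\tag{14}$$

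If $T-s<\sigma$, this holds because the right-hand side is negative.

Since $x_i(t_i)=0$, Hardy's inequality [15, Thm. 327] gives

$$\int_0^{t_i}\frac{x_i(s)^2}{(t_i-s)^2}\,ds\le4\int_0^{t_i}\dot x_i(s)^2\,ds.$$

Integrating (14) over $[0,T]$ therefore yields $4\bar u^2T\ge2T(\ln(T/\sigma)-3)$. With $T\ge1/\bar u$, this proves (12). ∎

The cube needs exponentially many dimensions to produce $N$ distance scales. The second example needs only one dimension per scale. We state it for general norms, as required in Section V.

**Lemma 8.** Let $N\ge1$, let $M\ge64$ be even, and put

$$\beta=\frac{\ln8}{\ln M},\qquad\omega_N=(3N+2)3^{-N}\le2.$$

Let a norm on $\mathbb R^{N+1}$ satisfy $\|v\|\le\|v\|_1\le A\|v\|$. Put $E=1$ for the Euclidean norm and $E=2$ otherwise. There is a chain of $(M+1)^N+1$ sets, with $0\in\mathcal S_1$ and $\operatorname{diam}\mathcal S_1\le2$, that has the following property. If $\tau\le(3M+3)^{-N}$, every $\tau$-punctual $\bar u$-Lipschitz curve starting at $0$ satisfies

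$$\bar u\ge\frac{(1-\beta)N}{(3E+\omega_N)A}.\tag{15}$$

*Proof.* We repeatedly replace a half-space cut by smaller cuts that tilt alternately to the two sides of a new coordinate. Label the coordinates $x_0,\dots,x_N$, and put

$$\Delta_k=\Big(\frac4{3M}\Big)^k,\qquad\mathcal Q=[0,1]\times\prod_{k=1}^N\big[-\tfrac12\Delta_k,\tfrac12\Delta_k\big].$$

The diameter of $\mathcal Q$ is at most $\sum_{k\ge0}\Delta_k\le2$.

*Step 1: construction.* A *cut $I$ of depth $k$* consists of a set $\mathcal S_I$, a linear functional $w_I$, a threshold $g_I$ and a vector $\xi_I$, subject to the following conditions.

- (C1) $\mathcal S_I$ is the intersection of $\mathcal Q$ with closed half-spaces. These half-spaces, $w_I$ and $\xi_I$ involve only the coordinates $0,\dots,k$.
- (C2) $w_I\ge g_I-\Delta_k$ on $\mathcal S_I$.
- (C3) $w_I(\xi_I)=1$, $\|\xi_I\|_2\le1$ and $\|\xi_I\|_1\le2$.
- (C4) If $x\in\mathcal S_I$, $c>0$ and $w_I(x)+c\le g_I$, then $x+c\xi_I\in\mathcal S_I$.

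The result of the cut is $\mathcal S_I'=\mathcal S_I\cap\{w_I\ge g_I\}$. The root cut has depth $0$ and data $(\mathcal Q,x_0,1,e_0)$.

Given a cut $I$ of depth $k-1<N$, define

$$w^\pm=\tfrac23w_I\pm x_k,\qquad q_i=\tfrac23(g_I-\Delta_{k-1})+\big(i-\tfrac12\big)\Delta_k.$$

Then $w^\pm\ge q_0$ on $\mathcal S_I$, and $q_{M/2}=\frac23g_I-\frac12\Delta_k$. The $M+1$ children of $I$ impose, in this order, the inequalities

$$w^+\ge q_1,\quad w^-\ge q_1,\quad\dots,\quad w^+\ge q_{M/2},\quad w^-\ge q_{M/2},\quad w_I\ge g_I.$$

For a child $J$, the set $\mathcal S_J$ is $\mathcal S_I$ restricted by the preceding inequalities. The first $M$ children are called *tilted* and have $\xi_J=\frac34\xi_I\pm\frac12e_k$. The last child is called *flat* and has $\xi_J=\xi_I$. On $\mathcal Q$, the last inequality implies all the others, so the result of the last child is exactly $\mathcal S_I'$.

*Step 2: the children are cuts of depth $k$.* Conditions (C1) and (C3) follow from the definitions, since $\frac9{16}+\frac14\le1$ and $\frac34\cdot2+\frac12=2$.

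For a tilted child, (C2) holds because $q_i-q_{i-1}=\Delta_k$. On the set of the flat child, averaging the inequalities $w^\pm\ge q_{M/2}$ gives $w_I\ge g_I-\frac34\Delta_k$, which implies (C2). The flat child inherits (C4) from $I$, because $w^\pm(\xi_I)>0$.

It remains to prove (C4) for the tilted child $J$ that imposes $w^\pm\ge q_i$. Let $x\in\mathcal S_J$ and $x'=x+c\xi_J$, with $c>0$ and $w^\pm(x')\le q_i$. Since $w^\pm(\xi_J)=1$ and $w^\mp(\xi_J)=0$, the point $x'$ satisfies the preceding inequalities, and $w^\mp(x')\ge q_{i-1}$. Therefore

$$-\Delta_k\le\pm2x_k\le\pm2x_k'=w^\pm(x')-w^\mp(x')\le\Delta_k,$$

so $x_k'$ lies in its permitted range. Furthermore,

$$\tfrac23w_I(x')=w^\pm(x')\mp x_k'\le q_{M/2}+\tfrac12\Delta_k=\tfrac23g_I.$$

As $w_I(x')=w_I(x)+\frac34c$, condition (C4) for $I$ gives $x+\frac34c\xi_I\in\mathcal S_I$. This point differs from $x'$ only in coordinate $k$. By (C1), $x'\in\mathcal S_I$, and hence $x'\in\mathcal S_J$.

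Our chain consists of $\mathcal Q$, followed by the results of the $(M+1)^N$ cuts of depth $N$ in their order. It includes $\mathcal S_I$ and $\mathcal S_I'$ for every cut $I$, and it ends with $\mathcal Q\cap\{x_0=1\}$.

*Step 3: tilted cuts force movement.* Consider a curve as in the statement. Let $t_I\le t_I'$ be its first entry times into $\mathcal S_I$ and $\mathcal S_I'$. The intervals of the children of $I$ partition $[t_I,t_I']$. The root has an interval $[0,T]$ with $T>0$. Put

$$\ell_I=t_I'-t_I,\qquad s_I=w_I(x(t_I'))-w_I(x(t_I)),\qquad L=\int_0^T\|\dot x\|_1\,dt\ge1.$$

We have $s_I\ge(g_I-w_I(x(t_I)))_+$. Indeed, $w_I(x(t_I'))\ge g_I$, and if already $w_I(x(t_I))\ge g_I$, then $t_I'=t_I$. By (C3) and (C4),

$$\operatorname{dist}(x(t_I),\mathcal S_I')\le E\,\big(g_I-w_I(x(t_I))\big)_+.$$

For a cut of depth $k$, punctuality and (C2) thus give

$$\ell_I\le E\min\{s_I,\Delta_k\}+\tau.\tag{16}$$

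Let $I$ have depth $k-1$. Over the interval of a tilted child $J$, the functional $w_I=\frac32(w_J\mp x_k)$ increases by at least $\frac32s_J-\frac32\int_{t_J}^{t_J'}|\dot x_k|\,dt$. Over the interval of the flat child, it increases by $s_J$. Summing over the children of $I$ yields

$$s_I\ge\sum_Js_J+\frac12\sum_{J\text{ tilted}}s_J-\frac32\int_{t_I}^{t_I'}|\dot x_k|\,dt.$$

Now sum over all cuts $I$ of depth less than $N$. The terms $s_I$ and $\sum_Js_J$ telescope. Since all $s_J$ are nonnegative and $s_{\rm root}\le\int_0^T|\dot x_0|\,dt$, the sum of $s_J$ over all tilted cuts is at most $3L$. There are at most $2(M+1)^N$ tilted cuts, so (16) implies

$$\sum_{J\text{ tilted}}\ell_J\le3EL+2\cdot3^{-N}.\tag{17}$$

*Step 4: little time is spent in branches with many flat cuts.* Call a cut of depth $N$ *exceptional* if its branch from the root contains more than $\beta N$ flat cuts. There are at most $2^NM^{(1-\beta)N}=(M/4)^N$ exceptional cuts. Since $\tau\le\Delta_N$, each of them lasts at most $3\Delta_N$ by (16). Their total duration is therefore at most $3\cdot3^{-N}$.

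The interval of any other cut of depth $N$ lies in the intervals of at least $(1-\beta)N$ tilted cuts. Hence

$$\sum_{J\text{ tilted}}\ell_J\ge(1-\beta)NT-3N\cdot3^{-N}.$$

Combining this with (17) and $1\le L\le A\bar uT$, we obtain

$$(1-\beta)NT\le3EL+\omega_N\le(3E+\omega_N)A\bar uT,$$

which proves (15). ∎

*Proof of Theorem 3.* The upper bound in (6) follows from the three cases of Proposition 5, with $\delta=m^{-2}$, since $\ln m$ and $\ln(1/\varepsilon)$ are at least $\ln2$. Cases (i), (ii) and (iii) also give the upper bounds in (a), (b) and (c), respectively, where we now take $\delta=1/(m\ln m)$.

For the lower bounds we use Lemma 6, embedding chains of smaller dimension in $\mathbb R^n$. The chain formed by a unit segment and one of its endpoints gives $P\ge1/(1+\varepsilon)\ge2/3$. This proves (6) for $\kappa<6$.

For $\kappa\ge6$, take $M=64$ and $N=\lfloor\kappa/6\rfloor\ge\kappa/12$. Then

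$$N+1\le n,\qquad65^N+1\le e^{6N}\le m,\qquad2\varepsilon\le2e^{-6N}\le195^{-N}.$$

Lemma 8 applies with $\beta=1/2$, $E=1$ and $A=\sqrt{N+1}$, and gives

$$P\ge\frac N{10\sqrt{N+1}}\ge\frac{\sqrt\kappa}{50}.$$

For (a), take $N=n-1$ and $\tau=0$ in Lemma 8, and let $M\to\infty$. The supremum is then at least $(n-1)/((3+\omega_{n-1})\sqrt n)$.

For (b), let $\bar P$ denote the supremum and take $N=m-1$ in Lemma 7. This gives

$$2\bar P^2+\ln\bar P\ge\tfrac12\ln(m-1)-3.$$

The upper bound implies $\ln\bar P=O(\ln\ln m)$. Hence $\bar P^2\ge\frac14\ln m-O(\ln\ln m)$.

For (c), let $\bar P$ again denote the supremum, and let $N\to\infty$ in Lemma 7. This gives $2\bar P^2+\ln\bar P\ge\ln(1/(2\varepsilon))-3$, and in the same way

$$\bar P^2\ge\tfrac12\ln(1/\varepsilon)-O(\ln\ln(1/\varepsilon)).$$

Taking square roots completes the proof of (b) and (c). ∎

### E. Discussion

The lower bounds involve the library only through Step 1 of Lemma 6. They therefore persist under each of the following changes.

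1. *Weaker compatibility.* It suffices that, for all admissible shifts, some trajectory stays in $\mathcal C_\lambda(t)$ from each point of $\mathcal C_\lambda(0)$. Indeed, every tube is such a safe set.
2. *Continuous schedules.* The switch used in Step 1 can be replaced by an arbitrarily short ramp that starts at the switching time. This gives (11) for $t>r_j(y)+\tau$, which is all that the limit argument uses.
3. *Time-invariant feedback.* Suppose that a feedback has forward complete solutions from all states in $\mathcal H_1$. Suppose also that each solution satisfies every schedule for which its initial state is feasible. Since tails of solutions are solutions, all these solutions are punctual.

No comparable upper bound holds for general non-nested constraints. In the plane, the sets $\{x_2\le\eta x_1\}$ and $\{x_2\ge-\eta x_1\}$ are each within distance $\eta$ of $y=(-1,0)$, while their intersection is at distance $1$. If a control-sharing library certifies the deadline $\eta$ for each set separately, then $\mathcal T_y(\eta)$ lies in both. Hence $\bar u\ge1/\eta$.

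## IV. Relation of Control Sharing and Coordinated Shifts

Control sharing allows every shift to be selected independently of the others. The growth of the price is due to this freedom. If the shifts are instead planned jointly from the whole schedule, the standard doubling argument, used for nested sets in [10], gives a constant bound.

**Proposition 9.** Let Assumption 1 hold, with $\varepsilon=0$, $\bar u=4$ and $b_j=-r_j^2$. For every schedule there are shifts such that $\mathcal C_\lambda(0)$ contains all feasible states, $\mathcal C_\lambda(t)\subseteq\mathcal H(t)$ for all $t$, and $\mathcal C_\lambda(\cdot)$ is forward control invariant.

*Proof.* Let $T_j=\min\{\theta_j(0),D\}$, with $\theta_j$ from (9). If $T_j=0$, set $\lambda_j\equiv0$. Otherwise assign $j$ to the group $k\in\mathbb Z$ for which $2^k\le T_j<2^{k+1}$, and set

$$\sqrt{\lambda_j(t)}=\min\{2^{k+1},\,4(2^k-t)_+\}.$$

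Then $\sqrt{\lambda_j(0)}\ge T_j$, and $\lambda_j(t)=0$ for $t\ge T_j$. This gives both inclusions.

During $[2^{k-1},2^k]$, only the shifts of group $k$ decrease, and they all coincide. In this interval, move at speed $4$ towards the projection onto the smallest set of the group, and stop on arrival. At all other times, rest.

This motion maintains the inequalities of group $k$. The sets whose shifts have already reached zero contain the whole segment. The sets of later groups lie inside the target set, so the projection does not increase the distance to them. By convexity, neither does any point of the segment. ∎

## V. On General Input Constraints

Now use an arbitrary norm on $\mathbb R^n$, both in (1) and in Definition 3. Let $P_{\|\cdot\|}$ be the resulting price for $\varepsilon=0$ and unrestricted $m$. The proofs of Corollary 2 and Lemma 6 apply without change.

**Corollary 10.** There is an absolute constant $c>0$ such that every norm on $\mathbb R^n$ satisfies

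$$c\sqrt n\le P_{\|\cdot\|}\le n.$$

For $1\le p\le2$, it holds that $cn^{1/p}\le P_{\|\cdot\|_p}\le n^{1/p}$.

*Proof.* Suppose that $\|v\|_2\le\|v\|\le\chi\|v\|_2$. Then every feasible state is feasible in the Euclidean sense, and Proposition 5(i) gives $P_{\|\cdot\|}\le\chi\sqrt n$. For the $p$-norm, $\chi=n^{1/p-1/2}$. For a general norm, John's theorem [16] provides linear coordinates in which $\chi\le\sqrt n$.

A segment gives $P_{\|\cdot\|}\ge1$, so we may assume that $n\ge4$. For the $p$-norm, apply Lemmas 6 and 8 with $N=n-1$, $M=64$ and $A=n^{1-1/p}$.

For a general norm, we use a theorem of Bourgain and Szarek [17]. It states that every $n$-dimensional normed space admits some $k\ge n/2$ for which the identity $\ell_2^k\to\ell_\infty^k$ factors through that space, with the product of the two operator norms bounded by an absolute constant $C$. Apply it to the dual space and take adjoints. This gives vectors $v_1,\dots,v_k$ with

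$$C^{-1}\|a\|_2\le\Big\|\sum_ia_iv_i\Big\|\le\|a\|_1\qquad\text{for all }a\in\mathbb R^k.$$

Lemma 8 applies in their span with $N=k-1$, $M=64$ and $A=C\sqrt k$, and Lemma 6 completes the proof. ∎

## VI. Numerical Examples

We evaluate the guarantees of Proposition 5 for $n=100$.

| Library | Levels | Margin | Sufficient $\bar u$ |
|---|---|---|---|
| (i) | any $m$ | $\varepsilon=0$ | $10$ |
| (ii), with $\delta=1/2000$ | $m=100$ | $\varepsilon=0$ | $2.31$ |
| (iii) | any $m$ | $\varepsilon=10^{-3}$ | $2.14$ |

The last two values are valid in every dimension. Thus a moderate number of levels, or a small timing margin, keeps the price low.

## VII. Conclusion

For the single integrator with nested convex constraints and a Euclidean input bound, reusing a control-sharing library across all schedules costs a worst-case factor of order $\sqrt{\min\{n,\ln m,\ln(1/\varepsilon)\}}$ in control authority. No choice of barrier functions or class $\mathcal K_e$ functions improves this order, whereas jointly planned shifts cost at most a factor of four. The leading constant is determined when only the timing margin is restricted. The leading constants in $n$ and in $m$ remain open, as does the price for systems with drift or higher relative degree.
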